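# Topological entropy and the number of spurious minima in least-action inference of weakly noisy dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hidden trajectory of a noisy nonlinear system is commonly reconstructed by minimizing an action. For chaotic models this action has long been seen to have many local minima. We estimate the exponential rate at which their number grows with the length of the record, in the limit of weak dynamical noise. We treat smooth dissipative models, cut off outside a ball and sampled with Gaussian errors. We use the standard action without a divergence term, and count the minima that nearly obey the model equations. For periodically forced planar systems whose bounded solutions are distinguished by the measurements, the limiting rate is exactly the topological entropy of the model, whatever the bounded signal behind the data. In any dimension, for forced and autonomous systems, it is at most the topological entropy and at least the entropy of any horseshoe with an observable periodic orbit. In particular it is positive for the Lorenz system when its first coordinate is sampled often enough. Suppose further that the two bounds are equal and positive, and that the measure of maximal entropy is unique and has the Kolmogorov property. Then all but an exponentially small fraction of the minima follow that measure and are uncorrelated with the data. For weak measurements this remains true when the minima are weighted by their likelihood.

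## I. Introduction

Reconstructing the trajectory of a nonlinear system from noisy measurements of some of its variables is a basic task in ecology, physiology and weather prediction. The usual method minimizes an action with two parts, one for the misfit to the data and one for the violation of the model equations. In data assimilation it is called weak-constraint 4D-Var. Its main difficulty is that a minimum, once found, need not be the right one.

Smelyanskiy, Luchinsky and Millons [1] wrote this minimization as a boundary value problem for an auxiliary Hamiltonian system. They applied it to a seasonally forced predator–prey model and to the Lorenz attractor. They attributed the failure of Monte Carlo search to spurious minima among rough paths. They also noted that the action can have very many local minima, proposed to report their weighted distribution, and expected the Hamiltonian form to lead to a topological understanding of the problem. This raises two questions. How many local minima are there, and what does their distribution describe?

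Here we address both questions for weak dynamical noise, under the assumptions of Sec. II. The spurious minima that we find are solutions of the Hamiltonian problem itself, and they violate the model equations very little. For forced planar systems whose bounded solutions are distinguished by the measurements, their growth rate tends to the topological entropy. In general the limiting rate lies between the topological entropy and the entropy of observable horseshoes. Section III applies this to the two classes of models in [1]. Section IV gives conditions under which the distribution of the minima describes the measure of maximal entropy instead of the observed system.

## II. Least-action inference and the number of its solutions

We measure time in sampling steps and consider the model

$$\dot x=K(x,t)+\sqrt\varepsilon\,\xi(t),\qquad y_k=B(x(k))+\beta_k, \tag{1}$$

with $x\in\mathbb R^n$ and $y_k\in\mathbb R^m$. Here $\xi$ is white noise and the $\beta_k$ are independent standard Gaussian vectors. Constant nondegenerate noise covariances can be absorbed by linear changes of $x$ and $B$.

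The functions $K$ and $B$ are $C^\infty$. The field $K$ is either periodic in $t$ with an integer period $\tau$ (the *forced* case) or independent of $t$ (the *autonomous* case, where we put $\tau=1$). We assume

$$K(x,t)=-x,\qquad B(x)=0\qquad\text{for }|x|\ge R. \tag{2}$$

A model with a quadratic Lyapunov function at infinity can be cut off in this way without changing its bounded solutions. The function $B$ may be a coordinate projection on as large a ball as one likes.

The data need not come from the model. We only assume that $y_k=s_k+\beta_k$ for some bounded sequence $s_k$, the *signal*. This includes (1), by conditioning on the trajectory.

For a path $x\in H^1([0,T])$, with $T$ an integer, the action is

$$S[x]=\frac12|x(0)-x_b|^2+\frac{E_{[0,T]}[x]}{2\varepsilon}+\frac12\sum_{k=1}^T|y_k-B(x(k))|^2,\qquad E_J[x]=\int_J|\dot x-K(x,t)|^2dt. \tag{3}$$

We call $E_J$ the *energy* on $J$. The point $x_b$ is a prior guess of the initial state. The action of [1] differs in three ways: it has no prior term, it replaces the sum by an integral, and it contains $\frac12\int\nabla\cdot K$. The last term is a constant for the Lorenz equations and is customarily omitted in data assimilation.

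With $P=\dot x-K$, the stationary paths solve the Hamiltonian equations

$$\dot x=K+P,\qquad \dot P=-(\nabla K)^TP,\qquad P(k+)-P(k-)=\varepsilon(\nabla B)^T\big(B(x(k))-y_k\big), \tag{4}$$

with $P(0)=\varepsilon(x(0)-x_b)$ and $P(T+)=0$.

Let $\mathcal N_T$ be the number of local minima of $S$ that satisfy

$$E_{[0,T]}[x]\le\sqrt\varepsilon\,T. \tag{5}$$

A minimum that violates (5) has action above $T/(2\sqrt\varepsilon)$ and is easily recognized as wrong.

By a *solution* we mean a solution of $\dot x=K$, and a *bounded* solution is bounded on all of $\mathbb R$. Let $f$ be the time-$\tau$ map, and let $h$ be its topological entropy on the bounded solutions, divided by $\tau$.

A *horseshoe* is a compact, locally maximal, transitive hyperbolic set of the flow that is a suspension of a subshift of finite type. In the forced case the flow acts on $\mathbb R^n\times(\mathbb R/\tau\mathbb Z)$.

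A periodic solution $p$ is *observable* if no other bounded solution has the same readings $(B(p(k)))_{k\in\mathbb Z}$, and the same holds for each time shift of $p$ that is a solution. Let $h_{\rm obs}$ be the supremum of the entropies of the horseshoes that contain an observable periodic solution, or zero if there are none.

**Theorem 1.** *For every $\eta>0$ there are $\varepsilon_0,\rho>0$ with the following property. If $0<\varepsilon<\varepsilon_0$, then with probability one and for Lebesgue-almost every $x_b$,*

$$e^{(h_{\rm obs}-\eta)T}\le\mathcal N_T\le e^{(h+\eta)T}\qquad\text{for all large }T. \tag{6}$$

*The lower bound is provided by paths that minimize $S$ among all paths within uniform distance $\rho$ of themselves.*

Multiple minima were studied numerically for exact dynamics ($\varepsilon=0$) in [2–4], and for $\varepsilon>0$ in [1,5,6]. Relaxing the model equations, by a weak constraint [7] or by multiple shooting, is the usual way to make long records tractable. Multiple shooting is known to control the derivatives of the cost [8]. We know of no earlier rigorous count of the minima. Theorem 1 shows that when $h_{\rm obs}>0$, a small relaxation leaves exponentially many of them.

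The proof is in the Appendix. For the upper bound we apply Yomdin's theory [9,10] to the Lagrangian manifold $P(T+)=0$ and average over $x_b$. The scheme of combining Yomdin's bound, integral geometry and Katok's horseshoes is due to Çineli, Ginzburg and Gürel, who used it to count bars in Floer homology [11].

For the lower bound, hyperbolic solutions are natural candidates because they are rigid; compare [12]. There are three obstacles:

1. The ends of the path are free, and could unravel it by sliding along stable and unstable manifolds.
2. Gaussian outliers tear the path off the horseshoe.
3. In the autonomous case the path can slide along itself and build up stress.

We use constrained minimization, in the spirit of [13,14]. The ends are held, and the outliers isolated, by stretches of data that happen to imitate the observable orbit. Such stretches are rare, but far more frequent than harmful outliers. The stress is released by prescribing the symbolic itinerary only up to a penalty, given by an edit distance as in [15]. The penalty is locally constant at the minimizer, so it selects a minimum of $S$ without displacing it.

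## III. Forced planar models and the Lorenz attractor

Say that the measurements *distinguish solutions* if different bounded solutions have different sequences of readings. This is weaker than the delay embedding property, which is generic already for a scalar $B$ [16].

**Corollary 2.** *Suppose that the measurements distinguish solutions. For a forced system with $n=2$ we have $h_{\rm obs}=h$. Hence the lower and upper limits of $T^{-1}\ln\mathcal N_T$ as $T\to\infty$ both tend to $h$ as $\varepsilon\to0$. For an autonomous system with $n=3$, we have $h_{\rm obs}>0$ if and only if $h>0$.*

*Proof.* Every periodic solution is observable. In the planar case, (2) lets us extend $f$ smoothly to the sphere, with a source at infinity. By Katok's theorem [17], a positive entropy of a smooth surface diffeomorphism is the supremum of the entropies of its horseshoes.

For a three-dimensional flow with $h>0$, take an ergodic measure of positive entropy. By Ruelle's inequality it has exactly one zero Lyapunov exponent. A smooth flow with such a measure has a horseshoe [18]. ∎

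Seasonal predator–prey models, in logarithmic variables and cut off as in (2), are forced planar systems. For those that meet the hypothesis, the limiting rate is the same whether the predator is measured or hidden. The rate also counts transient chaos, so it can be positive when almost every solution settles on a stable cycle.

**Corollary 3.** *Consider the Lorenz equations*

$$\dot x_1=10(x_2-x_1),\qquad \dot x_2=28x_1-x_2-x_1x_3,\qquad \dot x_3=x_1x_2-\tfrac83x_3,$$

*cut off outside an absorbing ball without adding bounded solutions. Let $B$ be a nonzero multiple of $x_1$ on that ball. Then $h_{\rm obs}>0$ for every sufficiently small sampling step.*

*Proof.* The Lorenz attractor contains a horseshoe of positive entropy [19]. Let $p$ be a periodic solution in it. Suppose that, for sampling steps tending to zero, bounded solutions $q_j$ have the same readings as time shifts $p_j$ of $p$.

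In any limit of time translates of the pair $(q_j,p_j)$, the two functions $x_1$ coincide. So do the functions $x_2=x_1+\dot x_1/10$. The difference of the third coordinates is bounded on $\mathbb R$ and obeys $\dot u=-\frac83u$, so it vanishes. Hence $\sup_t|q_j-p_j|\to0$.

Since $p$ is hyperbolic, for large $j$ we have $q_j=p_j(\cdot+\theta_j)$ with $\theta_j\to0$. A reading taken where $\dot x_1$ is bounded away from zero forces $\theta_j=0$. Thus $p$ is observable. ∎

## IV. Distribution of the local minima

The count also determines what most of the minima look like. Recall that an invariant measure has the Kolmogorov property if the tail of every finite partition is trivial. Bernoulli measures are examples.

**Theorem 4.** *Suppose that $h_{\rm obs}=h>0$, and that $f$ has a unique measure of maximal entropy $\mu$, which has the Kolmogorov property. Let $\varphi$ be bounded and continuous with $\int\varphi\,d\mu=0$, and let $\eta>0$. There are $c,\varepsilon_0>0$ such that for $0<\varepsilon<\varepsilon_0$ the following holds with probability one.*

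*Take any numbers $g_j\in[-1,1]$, which may depend on the signal and the data. For almost every $x_b$ and all large $T$, the minima with*

$$\Big|\sum_{0\le j\tau<T}g_j\,\varphi(x(j\tau))\Big|>\eta T \tag{7}$$

*form a fraction at most $e^{-cT}$ of those counted by $\mathcal N_T$.*

*The same is true when these minima are weighted by $e^{-S[x]}$, provided that $\sup|B|$ is below a positive constant depending only on $K$, $\varphi$, $\eta$ and the bound on the signal.*

With $g_j=1$, the theorem says that a typical minimum has the time averages of $\mu$. With $g_j$ a function of the data, it says that a typical minimum is uncorrelated with them.

For example, let $\tau=1$ and let $f$ be Smale's horseshoe map with a single sink. Let the scalar function $B$ be small, with a strict global maximum at a fixed point of the horseshoe. That point is observable, so the theorem applies. Almost every solution tends to the sink. Yet the minima, even when weighted by $e^{-S}$, report chaotic motion on the horseshoe.

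## V. Conclusions

For weak dynamical noise, the number of minima of the action (3) that nearly obey the model is governed by the entropy of the model. In forced planar systems whose solutions are distinguished by the measurements, the limiting growth rate is exactly the topological entropy. Solving the Hamiltonian problem (4) with a small residual is therefore no evidence that the right trajectory has been found. Under the hypotheses of Theorem 4, a histogram of the minima describes the measure of maximal entropy.

The results have limits. We let $T\to\infty$ before $\varepsilon\to0$, with the measurement noise and the model parameters fixed, and the proof of the lower bound needs very long records. We do not treat the divergence term, the sizes of the basins of the minima, or the running time of any algorithm. When $h_{\rm obs}<h$ the exact rate remains open.

## APPENDIX: COUNTING THE LOCAL MINIMA OF THE ACTION

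Below, $C$ and $c$ are positive constants independent of $\varepsilon$ and $T$. The symbol $o(1)$ denotes a quantity that tends to zero with $\varepsilon$, uniformly in the path and in large $T$. With probability one, $\sum_{k\le T}|y_k|^2\le CT$ for large $T$, and we assume this throughout.

Comparison with any solution shows that a global minimum satisfies (5). This proves the lower bound when $h_{\rm obs}=0$. Paragraphs a–e prove it in general, and paragraph f proves the upper bound.

### a. Paths near a horseshoe

Fix a horseshoe $\Lambda$ of entropy $h(\Lambda)$ and an observable periodic solution $p$ in it. In the forced case, replace $\tau$ by a multiple and $\Lambda$ by its component through $p$, so that the period map is mixing on $\Lambda$. This does not change the entropy per unit time. In the autonomous case $B\circ p$ is not constant, and we shift $p$ so that $(B\circ p)'(0)\ne0$.

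Let $\Lambda(t)$ be the section of $\Lambda$ at time $t$, and let $U(t)$ be its closed $\delta_0$-neighborhood. A path is *in $U$* if $x(t)\in U(t)$. Enlarge $R$ so that each $U(t)$ lies in the ball $|x|<R$.

Present the subshift by a finite directed graph in which $p$ runs around a simple cycle. The edges are called *letters*. Those of this cycle are *plain*, and the others are *marked*.

The symbolic coding is a continuous map from $\Lambda$ to the graph, which moves every solution forward along its sequence of edges. A finite graph is an absolute neighborhood retract, so this map extends to $U$ if $\delta_0$ is small. The *itinerary* $\omega_J(x)$ of a path in $U$ is the list of edges that its image crosses completely, in the forward direction, during $J$. Cutting an interval in two loses at most one letter. Each crossing needs a definite displacement in $(x,t)$, so

$$|\omega_J(x)|\le C(|J|+E_J[x]). \tag{A1}$$

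For small $\delta_0$ we have the following standard consequences of hyperbolicity and local maximality [17,20].

**(H1)** A solution that is in $U$ for all time belongs to $\Lambda$. By compactness, a path in $U$ with small enough energy on a long enough window is as close as we please to a solution in $\Lambda$ on any prescribed central part of the window.

**(H2)** For every $\alpha>0$ there is $\ell$ with the following property. If $t_2-t_1\ge\ell$, then any points $z_i\in U(t_i)$ are joined by a path in $U$ of energy at most $\alpha+C\sum_i\operatorname{dist}(z_i,\Lambda(t_i))^2$.

**(H3)** A solution in $U$ spends a time between $c$ and $C$ on each letter. Two such solutions spell a common word, of any length, in times that differ by at most $C$. A path uniformly close to such a solution has the same itinerary, up to one letter at each end. An end near the midpoint of an edge causes no discrepancy.

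**(H4)** For every $\eta>0$, the solutions in $\Lambda$ have at least $e^{(h(\Lambda)-\eta)|J|}$ itineraries on any long enough interval $J$.

For (H2), follow solutions in $\Lambda$ and remove each displacement linearly in unit time. In the forced case, mixing gives a connection of the right duration. In the autonomous case, transitivity gives one whose duration is wrong by a bounded amount. A uniform change of speed corrects this at an energy $O(1/\ell)$.

### b. Paths that fit the readings of $p$

The action for exact readings of $p$ is

$$S^0_J[x]=\frac{E_J[x]}{2\varepsilon}+\frac12\sum_{k\in J}|B(x(k))-B(p(k))|^2 .$$

**Lemma 1.** *Let $\delta>0$.*

*(i) There are $\ell,e>0$ such that, if $|x|\le2R$ and $S^0\le e$ on $[t-\ell,t+\ell]$, then $|x(t)-p(t)|\le\delta$.*

*(ii) For every $G$ there is $\ell$ such that, for small $\varepsilon$, the same conclusion holds if on this interval $x$ is in $U$, has no marked letter, and has $S^0\le G$.*

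*Proof.* Take counterexamples with $\ell\to\infty$, and with $e\to0$ in (i) or $\varepsilon\to0$ in (ii). Translate by multiples of $\tau$ so that $t$ stays bounded, and pass to limits $x_\infty$ and $p_\infty$. The energy tends to zero. So $x_\infty$ is a bounded solution, different from the time shift $p_\infty$ of $p$.

In (i) the two have the same readings. In (ii), $x_\infty$ lies in $\Lambda$ and has only plain letters, so it is also a time shift of $p$. The difference of the readings is then almost periodic and square summable, hence zero. Both cases contradict observability. ∎

From now on, put $A=\varepsilon^{-7/4}$ and $L=\varepsilon^{-1/2}$.

**Lemma 2.** *Suppose that $|x|\le2R$ and $S^0\le C/\varepsilon$ on an interval of length $A/2$. Then it contains an interval $[t-L,t+L]$ on which $|x-p|=o(1)$, with the following property. The point $p(t-L)$ can be joined to $x(t)$, and $x(t)$ to $p(t+L)$, by paths that stay within $o(1)$ of $p$ and have $S^0=o(1)$.*

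We call such a $t$ a *switching time*.

*Proof.* Some subinterval of length $6L$ has $S^0\le CL/(\varepsilon A)=C\varepsilon^{1/4}$, and hence energy at most $C\varepsilon^{5/4}$. By Lemma 1(i), $|x-p|=o(1)$ on its central part of length $4L$.

There write $x(t)=p(t+\theta(t))+u(t)$, with $u$ transverse to the orbit and $\theta=o(1)$. In the forced case $\theta=0$. On the central part of length $2L$, hyperbolicity of $p$ gives

$$|u(t)|\le C\int_{t-L}^{t+L}e^{-c|t-t'|}\,|\dot x-K|\,dt'+Ce^{-cL}\le C\varepsilon^{5/8}.$$

In the autonomous case, $(B\circ p)'(k)$ is bounded away from zero for a positive fraction of the integers in every long interval. At those integers,

$$|B(x(k))-B(p(k))|^2\ge c\,\theta(k)^2-C\varepsilon^{5/4}.$$

So at one of them $\theta^2\le C\varepsilon^{1/4}/L+C\varepsilon^{5/4}\le C\varepsilon^{3/4}$. Starting from this time, in either direction, remove $u$ in unit time and remove $\theta$ linearly over a time $L$. The cost is at most

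$$C\big(|u|^2/\varepsilon+\theta^2/(\varepsilon L)+\theta^2L\big)=O(\varepsilon^{1/4}).\qquad∎$$

**Lemma 3.** *There is a constant $C_1$ such that a path in $U$ with $n_0$ plain and $n_1$ marked letters on $J$ satisfies*

$$|\omega_J(p)|-n_0\le C_1(1+n_1)+o(1)\,S^0_J[x].$$

*Proof.* Call the left side the *deficit* of $J$. It is subadditive, up to one letter for each cut. Fix a large $G$. Take $\ell$ from Lemma 1(ii), for the bound $3G$ and a $\delta$ small enough for (H3). Cut $J$ into windows of length $\ell$, the last possibly shorter.

Choose $e>0$ so that a path in $U$ with energy at most $e$ on a window is close there to a solution in $U$. Apply (H3) to each run of plain letters. It shows that the deficit of such a window is at most $C$ times one plus its number of marked letters, with $C$ independent of $G$ and $\ell$. Any other window has deficit at most $C\ell$, and there are at most $2\varepsilon S^0_J/e$ of those.

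Call a window *locked* if it has two full neighbors, the union of the three contains no marked letter, and each of the three has $S^0\le G$. At most $C(1+n_1+S^0_J/G)$ windows are not locked. On a run of locked windows, $x$ stays within $\delta$ of $p$. So the deficit of the run is at most $C$, however long it is.

The total deficit is therefore at most $C(1+n_1)+C(1/G+\varepsilon\ell/e)S^0_J$. Since $G$ is arbitrary, the lemma follows. ∎

### c. The penalized problem

An *anchor* is an interval of length $3A$ on which $|y_k-B(p(k))|\le\varepsilon^2$. On any part of an anchor, the action of a path differs from $S^0$ by $O(\varepsilon^2A)=o(1)$.

Cut time into blocks of length $T_1=\lceil\exp(\varepsilon^{-9/5})\rceil$. A block is *good* if $|y_k|\le\varepsilon^{-19/20}$ throughout, and if its first and last portions of length $\varepsilon T_1$ each contain an anchor.

The first requirement fails with probability at most $CT_1\exp(-c\varepsilon^{-19/10})$. A given interval is an anchor with probability at least $\exp(-CA\ln(1/\varepsilon))$. Since $7/4<9/5<19/10$, a block is good with probability $1-o(1)$. The blocks are independent, so almost surely the good ones have lower density $1-o(1)$. We use the good blocks contained in $[T_0,T]$, where $T_0$ is fixed in Step 1 below.

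In each of these blocks choose times $a'<a<b<b'$ as follows.

- The times $a'$ and $a$ divide the left anchor into thirds, and $b$ and $b'$ do the same for the right anchor.
- We then move $a$ and $b$ by a bounded amount, so that $p$ is at the midpoint of an edge at both times.

A path is *admissible* if it is in $U$ on every $[a',b']$.

In each block also choose a *message* $w$, which is the itinerary on $[a,b]$ of some solution in $\Lambda$. Let $A'$ be twice the largest number of letters that $p$ spells in a time $A$. A word is *allowed* if it has the form $v_-vv_+$. Here $v$ is a contiguous subword of $w$, and $v_\pm$ are words of at most $A'$ plain letters. Any of the three may be empty.

Put $M=3(C_1+2)$. Let $d$ be the edit distance in which inserting or deleting a letter costs $1$ if the letter is plain and $M$ if it is marked. The penalty of a block is the sum of two terms:

- the distance from $\omega_{[a,b]}(x)$ to the set of allowed words;
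- $M$ times the number of marked letters of $\omega_{[a',b']}(x)$ that are not part of $\omega_{[a,b]}(x)$.

Let $Q[x]$ be the sum of the penalties of all blocks. By (A1), if two admissible paths differ only on $J$, then

$$|Q[x']-Q[x]|\le CM\big(1+|J|+E_J[x]+E_J[x']\big). \tag{A2}$$

We fix a large constant $\kappa$, independent of $\varepsilon$, and minimize $S+\kappa Q$ over admissible paths.

### d. The minimizers are local minima of the action

Let $x$ be admissible and within $\varepsilon$ of the infimum.

*Step 1: the path is bounded.* Outside the ball $|x|\le R$, the energy density is $|\dot x|^2+|x|^2+\frac{d}{dt}|x|^2$. Suppose that an excursion leaves this ball and reaches $|x|=2R$. Projecting it radially onto the sphere $|x|=R$ lowers the energy by at least $c$ and changes no other term. This is impossible for small $\varepsilon$. So $|x|\le2R$ after the first time $t_0$ at which $x$ is in the ball.

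Before that time, $\frac{d}{dt}|x|\le-R+|\dot x-K|$, so

$$Rt_0\le|x(0)|+(t_0E_{[0,t_0]})^{1/2}.$$

For large $t_0$, the action on $[0,t_0]$, including the prior term, is therefore at least $c\min(t_0^2,t_0/\varepsilon)$. Following $p$ instead, and joining $x(t_0)$ in the last unit of time, costs at most $C(t_0+1/\varepsilon+|x_b|^2)$. Hence $t_0\le T_0$, where $T_0$ depends on the data, $\varepsilon$ and $x_b$. It does not depend on $T$, the messages, or the choice of blocks.

*Step 2: the path nearly solves the model equations.* We claim that for all $\alpha,\ell'>0$ there is $\ell$ such that, for small $\varepsilon$,

$$E_{[t-\ell',t+\ell']}[x]\le\alpha\qquad\text{for }t\in[a'+\ell,b'-\ell]. \tag{A3}$$

Suppose we replace $x$ by another path in $U$ on an interval of fixed length inside $[a',b']$. The data term changes by $O(\varepsilon^{-19/20})$, and the penalty obeys (A2). The energy has the larger weight $1/(2\varepsilon)$. So the old energy is at most $1+o(1)$ times the new energy, plus $o(1)$.

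First use (H2) on $[t-\ell,t+\ell]$. This bounds the energy there by a constant independent of $\ell$. For large $\ell$, each outer quarter of this interval then contains a long window of small energy. By (H1), each contains a time at which $x$ is as close to $\Lambda$ as we please. Using (H2) again between these two times proves (A3).

*Step 3: the path follows $p$ in the anchors.* We treat the right anchor; the left one is symmetric.

Let $t_1$ lie in the first third of the anchor. Consider an admissible path $x'$ that agrees with $x$ before $t_1$ and after the anchor. Suppose that the letters it completes between $t_1$ and $b'$ are plain. Suppose also that those completed by time $b$ form a word $z$ with $|z|\le|\omega_{[t_1,b]}(p)|+2$.

Let $n_1$ be the number of marked letters that $x$ completes between $t_1$ and $b'$. We claim that

$$Q[x']\le Q[x]\qquad\text{or}\qquad Q[x']\le Q[x]+\tfrac M3(1-2n_1)+o(1)\,S^0_{[t_1,b]}[x]. \tag{A4}$$

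To see this, write $\omega_{[a,b]}(x)=\omega_1\omega_2$ and $\omega_{[a,b]}(x')=\omega_1z$. An optimal edit of $\omega_1\omega_2$ into an allowed word $v_-vv_+$ splits that word as $\gamma_1\gamma_2$, at a cost $d(\omega_1,\gamma_1)+d(\omega_2,\gamma_2)$.

If $\gamma_1$ contains no letter of $v_+$, then $\gamma_1z$ is allowed, and the first alternative holds.

Otherwise $\gamma_2$ is plain. Let $n_0$ be the number of plain letters in $\omega_2$. Then $d(\omega_2,\gamma_2)$ and the penalty for marked letters after $b$ add up to at least $Mn_1+\big|n_0-|\gamma_2|\big|$. Appending at most $|\gamma_2|$ letters of $z$ to $\gamma_1$ gives an allowed word, and deleting the rest of $z$ costs $(|z|-|\gamma_2|)_+$. Hence

$$Q[x']-Q[x]\le(|z|-n_0)_+-Mn_1.$$

Lemma 3 and the choice of $M$ now give the second alternative.

We make three comparisons.

(i) Replace $x$ by $p$ on the whole anchor. Join the paths by (H2) at the left end and by linear interpolation at the right end. The joins cost $C/\varepsilon$ and add boundedly many letters, so (A4) holds up to an additive constant. It follows that $S^0[x]\le C/\varepsilon$ on the anchor. Lemma 2 gives switching times $t_1,t_2,t_3$ in the middle halves of its three thirds.

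(ii) Switch to $p$ at $t_1$ and back at $t_3$. Then

$$S^0_{[t_1,t_3]}[x]\le\kappa\,(Q[x']-Q[x])+o(1).$$

Under the first alternative in (A4), the left side is $o(1)$. Under the second, we must have $n_1=0$, and the left side is at most $\kappa M$. In either case Lemma 1 gives $|x(b)-p(b)|=o(1)$.

(iii) Switch to $p$ at $t_2$ and back at $t_3$. This cannot increase $Q$, so $S^0_{[t_2,t_3]}[x]=o(1)$. By Lemma 1(i), $|x-p|=o(1)$ within any fixed distance of $b'$.

*Step 4: the constraint and the penalty are inactive.* By Steps 2 and 3 and (H1), on every window of fixed length in $[a',b']$ the path $x$ is within $o(1)$ of a solution in $\Lambda$. It is near the midpoint of an edge at $a$ and $b$, and its letters near $a'$ and $b'$ are plain. By (H3), there is $\rho>0$, depending only on the horseshoe and its coding, such that every path within $2\rho$ of $x$ is admissible and has the same penalty.

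A minimizing sequence is bounded in $H^1$, so a subsequence converges weakly and uniformly. By the preceding paragraph, $Q$ is eventually constant along it and takes the same value at the limit. Since $S$ is weakly lower semicontinuous, the limit minimizes $S+\kappa Q$. It therefore minimizes $S$ among all paths within distance $\rho$ of itself.

### e. Calculation of the lower bound

Compare the minimizer with a path that equals $p$ outside the intervals $[a,b]$ and follows the message solutions inside them, with joins given by (H2). Each block contributes $C/\varepsilon$ for the joins and a bounded penalty. There are at most $T/T_1$ blocks. With $\gamma=\sup|B|$, the minimizer therefore satisfies

$$S[x]+\kappa Q[x]\le\frac12\sum_{k\le T}|y_k|^2+\big(C\gamma+\gamma^2+o(1)\big)T. \tag{A5}$$

Here $C$ depends only on the bound on $T^{-1}\sum|y_k|^2$. In particular $E_{[0,T]}[x]\le C\varepsilon T$, so (5) holds. Also $Q[x]\le CT/\kappa$, with $C$ independent of $\kappa$.

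We next show that the minimizer nearly determines the messages. In a block with penalty $q$, the word $\omega=\omega_{[a,b]}(x)$ shares at most $q+1$ contiguous pieces with a subword of $w$, in the same order. These pieces contain all but $q+2A'$ letters of $\omega$. So $x$ spends all but $C(q+A')$ of the time $b-a$ on them.

Apply (H3) and (A3) on long windows. A piece of $j$ letters then takes $x$ and the message solution times that differ by at most $C+o(1)j$. Hence the message solution also spends all but $C(q+A')+o(1)T_1$ of its time on these pieces. It follows that $\omega$ can be turned into $w$ by $Cq+o(1)T_1$ insertions and deletions.

Summing over the blocks gives at most $\lambda T$ operations, where $\lambda=C/\kappa+o(1)$. The itineraries have total length at most $CT$. So one minimizer can arise from at most $\exp(C\lambda\ln(1/\lambda)\,T)$ choices of the messages.

The intervals $[a,b]$ fill a fraction $1-o(1)$ of $[0,T]$. By (H4) there are at least $e^{(h(\Lambda)-o(1))T}$ choices of the messages. Choose $\Lambda$ with $h(\Lambda)$ close to $h_{\rm obs}$, then $\kappa$ large, and then $\varepsilon$ small. This proves the lower bound in Theorem 1.

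### f. Calculation of the upper bound

We prove a weighted bound, which will also give Theorem 4. Let $\varphi$ be bounded and continuous. For $\ell$ a multiple of $\tau$, let $Z(\ell,\delta)$ be the supremum of

$$\sum_z\exp\sum_{0\le j\tau<\ell}g_j\varphi(z(j\tau)).$$

The supremum is over all $g_j\in[-1,1]$, and over all sets of solutions $z$ that start in $|x|\le2R$ and are $\delta$-separated in the uniform norm on $[0,\ell]$. Put

$$\Pi(\varphi)=\sup_{\delta>0}\ \limsup_{\ell\to\infty}\ \ell^{-1}\ln Z(\ell,\delta).$$

Then $\Pi(\varphi)\ge\Pi(0)=h$. The upper bound in Theorem 1 is the case $\varphi=0$ of the next lemma.

**Lemma 4.** *Let $\eta>0$ and let $\varepsilon$ be small. For any sequence $g_j\in[-1,1]$, almost every $x_b$ and all large $T$,*

$$\sum_x\exp\sum_{0\le j\tau<T}g_j\varphi(x(j\tau))\le e^{(\Pi(\varphi)+\eta)T},$$

*where the sum is over all stationary paths that satisfy (5).*

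*Proof.* We use Yomdin's lemma in the following form [9,10]. Suppose that $\sigma:[0,1]^n\to\mathbb R^{2n}$ has $r$th derivatives bounded by $D\ge1$. Then the preimage of a unit ball is covered by the images of at most $C(r,n)D^{n/r}$ maps $\psi:[0,1]^n\to[0,1]^n$ for which $\sigma\circ\psi$ has derivatives of orders $1,\dots,r$ bounded by one.

A *chart* is a map $[0,1]^n\to\mathbb R^{2n}$ whose derivatives of orders $1,\dots,r$ are bounded by $\delta$.

*Choice of scales.* Consider the backward evolution (4) over a time $\ell_0$. While $|P|\le1$ and $\varepsilon|y_k|\le1$, its first derivative is at most $e^{C\ell_0}$, and its higher derivatives are bounded in terms of $r$ and $\ell_0$. Choose $r$ large, then $\ell_0$ a large multiple of $\tau$, and then $\delta$ small. After rescaling by $1/\delta$, all derivatives up to order $r$ are at most $e^{C\ell_0}$. Yomdin's lemma then gives:

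(Y) If a chart contains a point whose orbit has $|P|\le\delta$ during this time, and $\varepsilon|y_k|\le1$ there, then the part of its image in a given $\delta$-ball is covered by $e^{\eta\ell_0}$ charts.

We also take $\delta$ so small that $\varphi$ varies by at most $\eta$ over distances $\delta$ in $|x|\le3R$. Finally choose a multiple $\ell$ of $\ell_0$ with $Z(\ell,\delta/2)\le e^{(\Pi+\eta)\ell}$, and fix a maximal $\delta/2$-separated set $\mathcal Z$ of solutions.

*Types of paths.* Between readings, $P$ obeys a linear equation with bounded coefficients. So $|P|^2$ is at most $C$ times the energy on the same unit interval. Also, by (2),

$$(|x(t)|-R)_+\le e^{-t}|x(0)|+\int_0^te^{-(t-t')}|P(t')|\,dt'. \tag{A6}$$

Since $x(0)=x_b+P(0)/\varepsilon$, every path in the sum has $|x(0)|,|x(T)|\le T$ once $T$ is large. We may thus work with the family of all solutions of (4) that satisfy these two bounds, (5), and $P(T+)=0$. This family does not depend on $x_b$.

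Cut $[0,T]$ into intervals of length $\ell$, the last possibly shorter. Call an interval *regular* for a given path if:

- it has full length, and $|x|\le2R$ at its start;
- the energy on it, and all the numbers $\varepsilon(1+|y_k|)$ on it, are at most a small constant $e$.

For small $e$, on a regular interval $(x,P)$ stays within $\delta$ of $(z,0)$ for some $z\in\mathcal Z$. Label the interval by $z$. Label every other interval by the integer

$$\nu=\Big\lceil1+\sup|P|+\varepsilon\sum|y_k|\Big\rceil,$$

where the supremum and the sum are over that interval. The sequence of labels is the *type* of the path.

By (5), (A6) and the bound on $\sum|y_k|^2$, there are $o(1)T$ irregular intervals. By the Cauchy–Schwarz inequality, their labels add up to $o(1)T$. So their positions and labels can be chosen in $e^{o(1)T}$ ways.

Give each type the supremum of the weights $\exp\sum g_j\varphi(x(j\tau))$ of its paths. By the choice of $\ell$, these weights add up to at most $e^{(\Pi+2\eta+o(1))T}$.

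*Covering each type.* Cover the set $\{P=0,\ |x|\le T\}$ by $CT^n$ charts and evolve them backward. At each step discard the charts that meet no path of the given type.

By (Y), a regular interval multiplies the number of charts by at most $e^{\eta\ell}$. On an irregular interval, Gronwall's inequality bounds the derivatives of the evolution on the chart, up to order $r$, by $e^{C\nu}$. Subdividing the cube then multiplies the number of charts by at most $e^{C'\nu}$. At time zero we have at most $e^{(\eta+o(1))T}$ charts for each type.

*Averaging over $x_b$.* Distinct stationary paths give distinct points $(x(0),P(0))$, and these satisfy $x(0)-P(0)/\varepsilon=x_b$. By the area formula, the number of solutions of this equation in one chart has integral at most $C\varepsilon^{-n}$ over $x_b$.

The sum in the lemma is therefore bounded by a function of $x_b$ whose integral is at most $e^{(\Pi+4\eta)T}$. Markov's inequality and the Borel–Cantelli lemma give the claim with $5\eta$ in place of $\eta$. ∎

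### g. Calculation of the distribution

To prove Theorem 4, we first show that

$$\Pi(s\varphi)\le h+o(|s|)\qquad\text{as }s\to0. \tag{A7}$$

By convexity, we may take $g_j=\pm1$ in the definition of $Z$. Form the time-averaged weighted empirical measures of nearly optimal separated sets, as in the proof of the relative variational principle [21]. Their limits give a measure $\mu_s$ on $\{\pm1\}^{\mathbb Z}\times\mathbb R^n$, invariant under the product of the shift and $f$, with

$$\tau\,\Pi(s\varphi)\le h(\mu_s\mid\mathcal G)+s\int g_0\,\varphi(x)\,d\mu_s+s^2 .$$

Here $h(\cdot\mid\mathcal G)\le\tau h$ is the entropy relative to the $\sigma$-algebra $\mathcal G$ of the signs. It is upper semicontinuous, because a $C^\infty$ map is asymptotically entropy expansive [22].

Since $\Pi\ge h$, every limit $\mu_0$ of $\mu_s$ as $s\to0$ has $h(\mu_0\mid\mathcal G)=\tau h$. Its marginal in $x$ is therefore $\mu$.

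Take a finite generating partition for $\mu$. Conditioning on $\mathcal G$ does not lower its entropy. So $\mathcal G$ and $x$ are conditionally independent given the past of this partition before any time. By the Kolmogorov property they are independent. Thus $\int g_0\varphi\,d\mu_0=0$, and (A7) follows.

Now apply Lemma 4 to $\pm s\varphi$, with $s>0$ small. By (A7), at most $e^{(h-3c)T}$ of the minima counted by $\mathcal N_T$ satisfy (7), where $c>0$ depends only on $K$, $\varphi$ and $\eta$. Paragraph e constructs at least $e^{(h-c)T}$ minima. This proves the first assertion.

For the second, every path has $S\ge\frac12\sum|y_k|^2-C\gamma T$, and the constructed minima satisfy (A5). So the weighted fraction of the minima that satisfy (7) is at most

$$\exp\big[(-2c+2C\gamma+\gamma^2+o(1))\,T\big].$$

This is below $e^{-cT}$ when $\gamma=\sup|B|$ and $\varepsilon$ are small. ∎
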